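\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\numberwithin{assumption}{section}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\sdv}{\mathsf{sdv}}
\newcommand{\skw}{\mathsf{skew}}
\newcommand{\oP}{\mathrm{o}_{\mathsf{P}}}
\newcommand{\OP}{\mathrm{O}_{\mathsf{P}}}
\newcommand{\toD}{\overset{\mathsf{D}}{\to}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\begin{center}
{\large \textbf{A Short Proof of the Forecast Theorem for the\\
Generalized Log-Normal Chain-Ladder}}

\bigskip
{Claude. Autonomous unpublished manuscript}
\end{center}

\noindent \textsc{Summary}
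We give a short, self-contained proof of the theorem of Kuang and Nielsen (2018)
that studentized reserve forecast errors are asymptotically $\mathsf{t}$
distributed in the generalized log-normal chain-ladder model.
The existing proof rests on a Central Limit Theorem derived from the
L\'evy-Khintchine formula. We replace that formula by the inequality
$|v|\le v+2\delta$, which holds for $\delta\ge0$ and $v\ge-\delta$.
A first order expansion then gives the forecast distribution.
The same argument covers portfolios with finitely many policies, and we find the
exact rate at which their number has to grow.

\medskip
\noindent \textsc{Keywords}
chain-ladder, infinite divisibility, Lyapunov condition, skewness,
small $\sigma$ asymptotics.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The log-normal chain-ladder fits a linear model to the logarithms of the payments
in a run-off triangle, see Kremer (1982). The reserve is a sum of future payments,
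so its forecast error is not covered by exact regression theory.
Kuang and Nielsen (2018) found an asymptotic solution.
In their generalized log-normal model the payments are independent, non-negative
and infinitely divisible. The triangle has a fixed size, while the coefficient of
variation and the skewness of each payment shrink to zero.
Their main result, Theorem 3.8, is that the studentized forecast error of the
reserve has a limiting $\mathsf{t}$ distribution.
Here we prove that result, under the same assumptions, by elementary means.

The existing proof has two layers. The first is the Central Limit Theorem of
Harnau and Nielsen (2018, Theorem 1), by which a standardized non-negative,
infinitely divisible variable is asymptotically normal when its skewness vanishes.
This is where the difficulty lies. Skewness is a signed moment, so it could be
small merely because two tails cancel. Harnau and Nielsen deal with this through
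the L\'evy-Khintchine formula. That route calls for the representation theorem
itself, its special form for non-negative variables, and the relation between the
moments of a distribution and those of its L\'evy measure.
In the second layer, Kuang and Nielsen derive limit theorems for the log payments,
for the payments and for the estimators. They then split the forecast error into
three components, analyze each, and recombine them. We know of no other proof.

We use nothing about infinite divisibility beyond its definition.
Divide a payment into many independent parts. The parts are non-negative and have
small means, so none of them can fall far below its mean. Their third central
moments therefore leave almost no room for cancellation, and the skewness of the
payment controls the sum of their \emph{absolute} third central moments.
In other words, vanishing skewness is Lyapunov's classical condition.
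As for the second layer, the forecast error and the residuals are, to first order,
linear in one and the same vector of standardized payments. The two linear maps
are orthogonal, and this gives the $\mathsf{t}$ distribution.

Several ingredients have a history.
Dividing an infinitely divisible variable in order to apply a limit theorem for
sums is an established device. Michel (1993) used it for compound Poisson
distributions, see also Korolev and Shevtsova (2009).
Veillette and Taqqu (2010, Theorem 3.1), following Asmussen and Rosi\'nski (2001),
used it to bound the distance to normality of a weighted sum of gamma variables by
its skewness. These authors obtain the absolute moments of the parts from the
compound Poisson structure or from the L\'evy measure.
The closest argument is that of Arizmendi and Jaramillo (2014, Theorem 3.2).
They use only additivity of cumulants and H\"older's inequality, and they allow
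finite divisibility. Their bound is in terms of kurtosis, however, and the
generalized log-normal model does not require a fourth moment to exist.
We follow their plan, but let non-negativity do the work of the fourth moment.
Lower bounds on summands have been used to control third moments in other
problems, for instance by Guo, He, Ling and Liu (2020).
Expanding a statistic in the standard deviation is the usual method of
small $\sigma$ asymptotics, see Kadane (1971).

The model is set out in \S\ref{s:model}.
In \S\ref{s:results} we state the skewness inequality and the forecast theorem,
followed by an extension to finite portfolios.
Some closing remarks are made in \S\ref{s:conclusion}.
The Appendix has the complete proofs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Review of the generalized log-normal model}
\label{s:model}

We describe the data, the assumptions and the forecasts, keeping to the notation
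of Kuang and Nielsen (2018).

\subsection{Data}

Let $Y_{ij}$ be the payment for accident year $i$ in development year $j$, where
$1\le i,j\le k$. The square of indices is divided into
\[
    \cI=\{(i,j): i+j-1\le k\},
    \qquad
    \cJ=\{(i,j): i+j-1> k\}.
\]
The $n$ entries of the upper triangle $\cI$ are observed. We wish to forecast
$Y_\cA=\sum_{(i,j)\in\cA}Y_{ij}$ for a non-empty subset $\cA$ of the lower
triangle $\cJ$. The choice $\cA=\cJ$ gives the total reserve.

\subsection{Model}

Each entry has a known design vector $X_{ij}\in\mathbb{R}^p$ and a predictor
$\mu_{ij}=X_{ij}'\xi$. The rows $X_{ij}'$ for $(i,j)\in\cI$ form a matrix $X$.
For the estimators to be defined, $X$ must have rank $p<n$. The design is
otherwise arbitrary. The leading example is the chain-ladder with $k\ge3$, where
$p=2k-1$ and
\begin{equation}
    X_{ij}'=\{1,1_{(2\le i)},\dots,1_{(k\le i)},1_{(2\le j)},\dots,1_{(k\le j)}\}.
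    \label{design}
\end{equation}

The distributions of the payments are indexed by a dispersion parameter
$\omega>0$. We let $\omega\to0$, holding $k$, $\xi$ and the design fixed.
For a variable $Y$ with finite third moment and standard deviation $\sdv(Y)>0$
we write $\skw(Y)=\E(Y-\E Y)^3/\sdv(Y)^3$.
The following combines Assumptions 3.1 and 3.2 of Kuang and Nielsen (2018),
imposed on both triangles as in their Theorem 3.8.

\begin{assumption}
    \label{as:GLN}
    \textbf{Generalized log-normal model}.
    The variables $Y_{ij}$, $(i,j)\in\cI\cup\cJ$, are independent, and

    \noindent
    $(i)$ $Y_{ij}$ is non-negative and infinitely divisible, so that for every $m$
    it is distributed as a sum of $m$ independent, identically distributed
    variables;

    \noindent
    $(ii)$ $\E Y_{ij}=\exp(\mu_{ij}+\omega^2/2)$;

    \noindent
    $(iii)$ $\Var(Y_{ij})/(\omega\,\E Y_{ij})^2\to1$;

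    \noindent
    $(iv)$ $\skw(Y_{ij})\to0$.
\end{assumption}

\subsection{Estimation and point forecasting}

Let $y$ be the vector of $\log Y_{ij}$ for $(i,j)\in\cI$ and let
$P_\perp=I_n-X(X'X)^{-1}X'$. The least squares estimators and the point forecasts
are
\begin{gather}
    \hat\xi=(X'X)^{-1}X'y,
    \qquad
    s^2=\|P_\perp y\|^2/(n-p),
    \label{estimators}
    \\
    \tilde Y_{ij}=\exp(X_{ij}'\hat\xi+s^2/2),
    \qquad
    \tilde Y_\cA=\sum_{(i,j)\in\cA}\tilde Y_{ij}.
    \label{forecast}
\end{gather}
Kuang and Nielsen also write $\hat\omega$ for $s$.
The assumptions allow an observed payment, or $s$, to be zero. Statistics that are
then undefined may be given any value, since the proof shows that these events have
vanishing probability.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An elementary asymptotic theory}
\label{s:results}

We begin with a single payment and then turn to the reserve.

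\subsection{Skewness of a sum of non-negative variables}

The only auxiliary result is the following finite sample inequality.

\begin{lemma}
    \label{l:skew}
    Let $Y=U_1+\dots+U_m$, where the $U_\ell$ are independent and non-negative.
    Suppose $\E Y^3<\infty$ and $\sigma=\sdv(Y)>0$.
    Put $Z=(Y-\E Y)/\sigma$ and $\delta=\max_\ell\E U_\ell/\sigma$.
    Then, for all $t\in\mathbb{R}$,
    \[
        |\E e^{\mathrm{i}tZ}-e^{-t^2/2}|
        \le
        \tfrac12|t|^3\{\skw(Y)+2\delta\}.
    \]
\end{lemma}

The left hand side does not depend on how $Y$ is divided. When $Y$ is infinitely
divisible we can make $\delta$ as small as we like, and only the skewness remains
in the bound.

\subsection{Distribution forecasting}

Define the process variance and the estimation variance by
\begin{equation}
    \varsigma^2_{\cA,process}=\sum_{(i,j)\in\cA}\exp(2X_{ij}'\xi),
    \qquad
    \varsigma^2_{\cA,estimation}=g'(X'X)^{-1}g,
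    \label{variances}
\end{equation}
where $g=\sum_{(i,j)\in\cA}\exp(X_{ij}'\xi)X_{ij}$.
Let $r^2_{\cA,process}$ and $r^2_{\cA,estimation}$ be the same expressions
evaluated at $\hat\xi$.

\begin{theorem}
    \label{t:forecast}
    \textbf{(Kuang and Nielsen, 2018, Theorem 3.8)}
    Under Assumption \ref{as:GLN} we have, as $\omega\to0$,
    \[
        s^{-1}(Y_\cA-\tilde Y_\cA)
        \toD
        (\varsigma^2_{\cA,process}+\varsigma^2_{\cA,estimation})^{1/2}\,
        \mathsf{t}_{n-p}.
    \]
    Moreover, $r^2_{\cA,process}$ and $r^2_{\cA,estimation}$ converge in
    probability to $\varsigma^2_{\cA,process}$ and
    $\varsigma^2_{\cA,estimation}$, and
    \begin{equation}
        \frac{Y_\cA-\tilde Y_\cA}
             {s\,(r^2_{\cA,process}+r^2_{\cA,estimation})^{1/2}}
        \toD
        \mathsf{t}_{n-p}.
        \label{studentized}
    \end{equation}
\end{theorem}

The proof works throughout with the standardized payments
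\begin{equation}
    Z_{ij}=(Y_{ij}-\E Y_{ij})/\sdv(Y_{ij}).
    \label{Z}
\end{equation}
These are asymptotically normal by Lemma \ref{l:skew}.
To first order, the forecast depends on the observed $Z_{ij}$ through their
projection on the column space of $X$, while $s$ depends on their projection on
the orthogonal complement.

\subsection{Finite portfolios}

Infinite divisibility enters the proof only to make $\delta$ small.
This gives an extension with no further work.

\begin{theorem}
    \label{t:finite}
    Theorem \ref{t:forecast} remains true if Assumption \ref{as:GLN}$(i)$ is
    weakened as follows: for each $\omega$, each $Y_{ij}$ is distributed as a
    finite sum of independent, non-negative variables $U_{ij\ell}$, and
    $\omega^{-1}\max_\ell\E U_{ij\ell}\to0$.
\end{theorem}

We can think of the $U_{ij\ell}$ as payments on individual policies.
For instance, let $Y_{ij}$ be a binomial variable with
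$m=\lceil\omega^{-2}\rceil$ trials and success probability $1/2$, scaled to have
the required mean. Its squared coefficient of variation is $1/m$ and its skewness
is zero. Theorem \ref{t:finite} applies, although this distribution has no
L\'evy-Khintchine representation.

For $m$ identically distributed policies the condition in Theorem \ref{t:finite}
is that $m\omega\to\infty$. This rate cannot be relaxed.

\begin{theorem}
    \label{t:sharp}
    Take the chain-ladder design (\ref{design}) and any $c>0$.
    There are independent $Y_{ij}$ satisfying
    Assumption \ref{as:GLN}$(ii)$--$(iv)$, each a sum of $m$ independent,
    identically distributed, non-negative variables with $m\omega\to c$, such that
    \[
        \liminf_{\omega\to0}\Prob(s=0,\ Y_\cA>\tilde Y_\cA)>0.
    \]
\end{theorem}

On this event the $\mathsf{t}$ forecast distribution collapses to a point, and the
outstanding payments exceed all of its quantiles.

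%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{s:conclusion}

We have derived the $\mathsf{t}$ forecasts of the generalized log-normal
chain-ladder from a moment inequality and a first order expansion, without the
structure theory of infinitely divisible distributions.
The forecasts are those of Kuang and Nielsen (2018), to whom we refer for an
application and for simulation evidence.

Lemma \ref{l:skew} places no restriction on the relation between mean and variance.
It can therefore also supply the Central Limit Theorem for the over-dispersed
Poisson model of Harnau and Nielsen (2018).
A limitation is that the expansion is of first order. It does not describe the
asymmetry of the forecast error when the dispersion is moderate or large.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Appendix: Proofs of Theorems}

We rely on three textbook facts about convergence in distribution, see
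van der Vaart (1998, Theorems 2.3, 2.13 and Lemma 2.8).
By the continuity theorem, $T_\omega\toD T$ if the characteristic functions of the
random vectors $T_\omega$ converge pointwise to that of $T$.
By the Continuous Mapping Theorem, $T_\omega\toD T$ implies
$f(T_\omega)\toD f(T)$ if $f$ is continuous at $T$ with probability one.
By Slutsky's lemma, terms and factors that converge in probability to constants
may be replaced by those constants.
\bigskip

\noindent
\textbf{Proof of Lemma \ref{l:skew}.}
The $U_\ell$ have third moments since $0\le U_\ell\le Y$.
Let $V_\ell=(U_\ell-\E U_\ell)/\sigma$, so that $Z=\sum_\ell V_\ell$.
Non-negativity gives $V_\ell\ge-\delta$, hence $|V_\ell|\le V_\ell+2\delta$.
Multiply by $V_\ell^2$, take expectations and sum. Second and third moments of
independent, centred variables are additive, so
\begin{equation}
    \sum_\ell\E|V_\ell|^3
    \le
    \E Z^3+2\delta\,\E Z^2
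    =
    \skw(Y)+2\delta.
    \label{key}
\end{equation}

The rest is the standard proof of Lyapunov's theorem, which we include for
completeness. Let $G_\ell$ be normal with mean zero and variance $\E V_\ell^2$.
By Jensen's inequality
$\E|G_\ell|^3=(8/\pi)^{1/2}(\E V_\ell^2)^{3/2}\le2\E|V_\ell|^3$.
As $V_\ell$ and $G_\ell$ share their first two moments, the Taylor bound
$|e^{\mathrm{i}x}-1-\mathrm{i}x+x^2/2|\le|x|^3/6$ gives
\[
    |\E e^{\mathrm{i}tV_\ell}-\E e^{\mathrm{i}tG_\ell}|
    \le\tfrac16|t|^3(\E|V_\ell|^3+\E|G_\ell|^3)
    \le\tfrac12|t|^3\E|V_\ell|^3.
\]
The products over $\ell$ of the two characteristic functions are
$\E e^{\mathrm{i}tZ}$ and $e^{-t^2/2}$.
For numbers in the unit disc we have
$|\prod a_\ell-\prod b_\ell|\le\sum|a_\ell-b_\ell|$, by exchanging one factor at a
time. Now apply (\ref{key}).
\hfill$\square$
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:forecast}.}

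1. \textit{Normality.}
Fix $\omega$ and represent $Y_{ij}$ as a sum of $m$ independent copies of a
variable $U$. Then $U\ge0$ almost surely, because
$\{\Prob(U<0)\}^m\le\Prob(Y_{ij}<0)=0$.
Thus Lemma \ref{l:skew} applies with $\delta=\E Y_{ij}/\{m\,\sdv(Y_{ij})\}$.
Let $m\to\infty$ to get, for $Z_{ij}$ in (\ref{Z}),
\[
    |\E e^{\mathrm{i}tZ_{ij}}-e^{-t^2/2}|\le\tfrac12|t|^3\,\skw(Y_{ij}).
\]
The bound vanishes as $\omega\to0$ by Assumption \ref{as:GLN}$(iv)$.
Being independent, the $Z_{ij}$ for $(i,j)\in\cI\cup\cJ$ converge jointly in
distribution to independent standard normal variables $N_{ij}$.
Write $Z_\cI$ and $N_\cI$ for the vectors of entries in the upper triangle.

2. \textit{Expansion.}
Assumption \ref{as:GLN}$(ii,iii)$ and $Z_{ij}=\OP(1)$ give
\begin{equation}
    e^{-\mu_{ij}}Y_{ij}
    =e^{\omega^2/2}\Big\{1+\frac{\sdv(Y_{ij})}{\E Y_{ij}}Z_{ij}\Big\}
    =1+\omega Z_{ij}+\oP(\omega).
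    \label{expY}
\end{equation}
So all payments are positive with probability tending to one, and taking
logarithms yields $y=X\xi+\omega Z_\cI+\oP(\omega)$.
Insert this in (\ref{estimators}) and use $P_\perp X=0$ to get
\begin{equation}
    \hat\xi-\xi=\omega(X'X)^{-1}X'Z_\cI+\oP(\omega),
    \qquad
    s=\omega\frac{\|P_\perp Z_\cI\|}{\sqrt{n-p}}+\oP(\omega).
    \label{expEst}
\end{equation}
In particular $s^2=\oP(\omega)$, so that
\[
    e^{-\mu_{ij}}\tilde Y_{ij}
    =\exp\{X_{ij}'(\hat\xi-\xi)+s^2/2\}
    =1+\omega X_{ij}'(X'X)^{-1}X'Z_\cI+\oP(\omega).
\]
Subtract this from (\ref{expY}), multiply by $e^{\mu_{ij}}/\omega$ and sum over
$\cA$. With $b=X(X'X)^{-1}g$ we get
\begin{equation}
    \omega^{-1}(Y_\cA-\tilde Y_\cA)
    =\sum_{(i,j)\in\cA}e^{\mu_{ij}}Z_{ij}-b'Z_\cI+\oP(1).
    \label{expError}
\end{equation}

3. \textit{Studentizing.}
By step 1, (\ref{expEst}) and (\ref{expError}), the pair
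$\omega^{-1}(Y_\cA-\tilde Y_\cA,\,s)$ converges in distribution to $(W,S)$, where
\[
    W=\sum_{(i,j)\in\cA}e^{\mu_{ij}}N_{ij}-b'N_\cI,
    \qquad
    S=\frac{\|P_\perp N_\cI\|}{\sqrt{n-p}}.
\]
Since $\cA$ and $\cI$ are disjoint, $W$ is centred normal with variance
\[
    \sum_{(i,j)\in\cA}e^{2\mu_{ij}}+b'b
    =\varsigma^2_{\cA,process}+\varsigma^2_{\cA,estimation}.
\]
Further, $W$ and $P_\perp N_\cI$ are jointly normal with covariance
$-P_\perp b=0$, so $W$ and $S$ are independent.
As $P_\perp$ is an orthogonal projection of rank $n-p$, the variable $(n-p)S^2$ is
$\chi^2_{n-p}$. Hence $S>0$ almost surely, so that $\Prob(s=0)\to0$ and
$s^{-1}(Y_\cA-\tilde Y_\cA)\toD W/S$. This is the stated multiple of
$\mathsf{t}_{n-p}$.

Finally, $\hat\xi\to\xi$ in probability by (\ref{expEst}). The variances in
(\ref{variances}) are continuous in $\xi$, so their estimators are consistent.
Their sum is positive, and (\ref{studentized}) follows by Slutsky's lemma.
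\hfill$\square$
\bigskip

The remaining two proofs concern only the extension to finite portfolios.
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:finite}.}
Assumption \ref{as:GLN}$(ii,iii)$ gives $\sdv(Y_{ij})/\omega\to e^{\mu_{ij}}>0$.
Thus Lemma \ref{l:skew} applies with $\delta\to0$, which gives the conclusion of
step 1 above. Steps 2 and 3 do not use infinite divisibility.
\hfill$\square$
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:sharp}.}
Let $m=\lfloor c/\omega\rfloor$, with $\omega$ so small that $m>c^2$.
Let $B_{ij\ell}$ be independent, equal to $1$ and $-1$ with probability $c^2/(2m)$
each, and zero otherwise. Put $B_{ij}=\sum_{\ell=1}^mB_{ij\ell}$ and
\[
    Y_{ij}
    =e^{\mu_{ij}+\omega^2/2}
    \sum_{\ell=1}^m\Big(\frac1m+\frac{\omega}{c}B_{ij\ell}\Big)
    =e^{\mu_{ij}+\omega^2/2}\Big(1+\frac{\omega}{c}B_{ij}\Big).
\]
The summands are non-negative since $m\le c/\omega$.
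Assumption \ref{as:GLN}$(ii)$--$(iv)$ holds since
$\E B_{ij}=\E B_{ij}^3=0$ and $\E B_{ij}^2=c^2$. Moreover,
\[
    \Prob(B_{ij}=0)\ge(1-c^2/m)^m,
    \qquad
    \Prob(B_{ij}=1)\ge\tfrac12c^2(1-c^2/m)^{m-1},
\]
and both bounds have positive limits. By independence, the event that $B_{ij}=0$
throughout $\cI$ and $B_{ij}=1$ throughout $\cA$ has probability bounded away from
zero. On that event $\log Y_{ij}=\mu_{ij}+\omega^2/2$ throughout $\cI$.
The design (\ref{design}) has an intercept, so the fit is perfect.
Hence $s=0$ and $\tilde Y_{ij}=e^{\mu_{ij}+\omega^2/2}<Y_{ij}$ for all
$(i,j)\in\cA$.
\hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{References}
\begin{description}
    \setlength\itemsep{-3pt}
    \setlength\labelsep{0pt}
\item
    Arizmendi, O.\ and Jaramillo, A.\ (2014)
    Convergence of the fourth moment and infinite divisibility: quantitative
    estimates. arXiv:1402.6283.
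\item
    Asmussen, S.\ and Rosi\'nski, J.\ (2001)
    Approximations of small jumps of L\'evy processes with a view towards
    simulation.
    \textit{Journal of Applied Probability} 38, 482--493.
\item
    Guo, J., He, S., Ling, Z.\ and Liu, Y.\ (2020)
    Bounding probability of small deviation on sum of independent random
    variables: Combination of moment approach and Berry-Esseen theorem.
    arXiv:2003.03197.
\item
    Harnau, J.\ and Nielsen, B.\ (2018)
    Over-dispersed age-period-cohort models.
    \textit{Journal of the American Statistical Association} 113, 1722--1732.
\item
    Kadane, J.B.\ (1971)
    Comparison of $k$-class estimators when the disturbances are small.
    \textit{Econometrica} 39, 723--737.
\item
    Korolev, V.\ and Shevtsova, I.\ (2009)
    An improvement of the Berry-Esseen inequality with applications to Poisson and
    mixed Poisson random sums. arXiv:0912.2795.
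\item
    Kremer, E.\ (1982)
    IBNR-claims and the two-way model of ANOVA.
    \textit{Scandinavian Actuarial Journal} 1982, 47--55.
\item
    Kuang, D.\ and Nielsen, B.\ (2018)
    Generalized log-normal chain-ladder. arXiv:1806.05939.
    Published in \textit{Scandinavian Actuarial Journal} 2020, 553--576.
    Theorem and assumption numbers refer to the arXiv version.
\item
    Michel, R.\ (1993)
    On Berry-Esseen results for the compound Poisson distribution.
    \textit{Insurance: Mathematics and Economics} 13, 35--37.
\item
    van der Vaart, A.W.\ (1998)
    \textit{Asymptotic Statistics}.
    Cambridge: Cambridge University Press.
\item
    Veillette, M.S.\ and Taqqu, M.S.\ (2010)
    Berry-Esseen and Edgeworth approximations for the tail of an infinite sum of
    weighted gamma random variables. arXiv:1010.3948.
\end{description}

\end{document}
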